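# Optimal Joint Test of Parametric and Nonparametric Genetic Effects under Hidden Population Stratification

Claude

*Autonomous unpublished manuscript*

**Abstract:** A joint test of linear and nonlinear gene-environment (G×E) effects can reject merely because unobserved ancestry influences both the genotypes and the trait. We determine the price of complete protection against this error. We consider $n$ unrelated individuals and $M$ variants that are independent and in Hardy–Weinberg equilibrium given ancestry and environment. A test must hold its level whatever the dimension, strength and trait effect of ancestry. Power is required when ancestry has at most $K$ axes, against effects orthogonal to these axes, measured on the covariance scale. Under fourth-moment and design conditions, with $K$ fixed and $M$ at least a small power of $n$ when $K\ge1$, the squared minimax separation rate for the parametric effect is
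$$\min\big[1,\ (M/n)^{1/2}\{M^{-1/(4K+2)}+n^{-1/(4K+4)}\}\big].$$
Vanishing effects can therefore be detected uniformly if and only if $M=o(n^{1+1/(2K+2)})$. For a nonparametric effect of Hölder smoothness $s\ge1/2$, the rate acquires the additional term $(M^2/n^3)^{s/(4s+1)}$. This term is dominated when $K\ge1$, so one hidden axis removes the gap between the two rates. A single polynomial-time test, valid in finite samples, attains both.

**Keywords and phrases:** Gene-environment interaction, Joint test, Krylov subspace, Minimax testing, Partially linear, Population stratification.

## 1 Introduction

The effect of a genetic variant may change linearly with some environmental variables and nonlinearly with others. Liu, Zhong and Cui (2017) described this by the coefficient $X^T\alpha_1+\beta_1(U)$ in a partially linear varying-coefficient model. They tested both parts at once and showed that their test detects local alternatives at a parametric rate in $\alpha_1$ and a nonparametric rate in $\beta_1$. As they note, the joint null states that the variant has no effect at all.

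A rejection has this meaning only if the model accounts for every common cause of genotype and trait. The main threat is population stratification; see Astle and Balding (2009). Family designs remove it (Bates et al. 2020). With unrelated individuals, one usually estimates the ancestry or the inflation it causes (Devlin and Roeder 1999; Song, Hao and Storey 2015), or assumes that the confounding is strong and dense (Ćevid, Bühlmann and Meinshausen 2020). However, principal components miss an axis of ancestry whose eigenvalue is below order $(M/n)^{1/2}$ (Patterson, Price and Reich 2006). Residual stratification also accumulates when many variants are combined (Zaidi and Mathieson 2020). We ask which linear and nonlinear effects remain detectable by a test that no stratification can mislead.

Let $Y$ be the trait, $V=(X,U)$ the environment, and $G\in\{0,1,2\}^M$ the genotypes. Let $W$ be an unobserved variable, of any dimension, that contains ancestry. We use the standard model for unlinked variants:
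$$\text{given }(W,V),\quad G_1,\dots,G_M\text{ are independent and }G_j\sim\mathrm{Bin}\{2,p_j(W,V)\}.\tag{1}$$
The joint null hypothesis is
$$H_0:\ \text{for some }W\text{ satisfying (1), }Y\text{ and }G\text{ are independent given }(W,V).\tag{2}$$
It places no restriction on the frequencies $p=(p_1,\dots,p_M)^T$ or on the law of $(Y,V,W)$.

Without a restriction such as (1), conditional independence is untestable even given an observed continuous variable (Shah and Peters 2020). Two classical facts make (2) testable. Mixing populations increases the variance of every genetic score above its binomial value (Wahlund 1928). Conditioning on a heritable trait decreases the variance of the causal score (Bulmer 1971). Departures from equilibrium given the trait have also been used for gene mapping (Nielsen, Ehm and Weir 1998).

Our contribution is the detection boundary for (2), with matching upper and lower bounds. The alternatives have a fixed number $K$ of unknown ancestry axes, each of arbitrary strength. They satisfy the moment, smoothness and design conditions in the Appendix, and we require $M$ to be at least a small power of $n$ when $K\ge1$. For effects orthogonal to the axes, the critical number of variants is $n^{3/2},n^{5/4},n^{7/6},\dots$ for $K=0,1,2,\dots$. For $K\ge1$, the parametric and nonparametric rates coincide.

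Without confounding, the squared rates are $\sqrt M/n$ for dense linear regression (Ingster, Tsybakov and Verzelen 2010) and $n^{-4s/(4s+1)}$ for one smooth function (Ingster and Suslina 2003). The closest work mathematically is that of Kong and Valiant (2018). They estimate explained variance under an unknown design covariance through spectral moments, and the exponents $1+1/(2K+2)$ already occur in the errors of their moment estimators. Their result needs a design with independent components and known spectral bounds. It gives neither a test of (2) nor a lower bound for a given number of factors.

Section 2 describes the model and constructs a genetic score. Section 3 gives the test and the main theorems. Section 4 works out examples, and Section 5 is a discussion. All proofs are in the Appendix.

## 2 Model and estimation

Let $X\in\mathbb R^q$ with $q\ge1$, and let $U\in[0,1]$. We measure the genetic effect by the covariance of genotype and trait within strata, and assume under the alternative that it is partially linear:
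$$\tau(V):=E\{(G-2p)Y\mid V\}=\alpha_1X+\beta_1(U)\in\mathbb R^M.\tag{3}$$
For example, suppose that $Y=\mu(W,V)+\sum_jc_j(V)G_j+\varepsilon$ with $E(\varepsilon\mid G,W,V)=0$. Then $\tau_j(V)=E\{2p_j(1-p_j)\mid V\}c_j(V)$. Thus (3) holds if each $c_j$ is partially linear and expected heterozygosity does not depend on $V$. For other links, (3) is an assumption on the covariance scale.

Fix $s\ge1/2$, an integer $L$ larger than a constant depending on $q$, and an integer $0\le K\le L$. Let $\mathcal A_K$ be the class of laws satisfying (1), (3) and assumptions (A.1)–(A.4) in the Appendix. These require that $\Gamma=8\,\mathrm{Cov}(p)$ has rank at most $K$, that fourth moments are controlled, that $\beta_1$ is $s$-Hölder, and that the design is nondegenerate. Admixture of $K+1$ populations gives rank at most $K$. Ancestry may depend on $V$ and may affect $Y$.

Let $\Pi_0$ be the projection onto the kernel of $\Gamma$, and put $\tau^\perp=\Pi_0\tau$. This discards at most $K$ of the $M$ directions. Example 3 shows that effects in those directions need not be identifiable. Let $\tau^\perp_{\rm lin}$ be the best linear predictor of $\tau^\perp(V)$ from $(1,X)$. Its slope is $\Pi_0\alpha_1$ when $X$ and $\beta_1(U)$ are uncorrelated. We write $\|\tau\|^2=E|\tau(V)|^2$ and define
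$$\rho_P^2=\min\Big[1,\ \sqrt{M/n}\,\big\{M^{-\frac1{4K+2}}+n^{-\frac1{4K+4}}\big\}\Big],\qquad \rho_0^2=\min\Big\{1,\ (M^2/n^3)^{\frac s{4s+1}}\Big\},\tag{4}$$
and $\rho_{NP}=\max(\rho_P,\rho_0)$.

### 2.1 Estimation of a genetic score

Divide $[0,1]$ into $k=\lceil\rho_0^{-1/s}\rceil$ equal intervals. Let $\phi(V)\in\mathbb R^J$ consist of $X$ and a Lebesgue-orthonormal basis of the piecewise polynomials in $U$ of degree less than $s$.

Arrange the individuals in pairs. A pair with genotypes $G,G'$ supplies the $(Y,V)$ of its first member, together with
$$x=G-G',\qquad \mathrm{het}_j=1\{G_j=1\}+1\{G'_j=1\}.$$
By (1), $E\{xx^T-\mathrm{diag}(\mathrm{het})\}=\Gamma$. Put $\Theta=E(xY\phi^T)$.

Split the pairs into $R+8$ blocks of equal size $N$, discarding any remainder. The constant $R$ depends only on $L$. Sample means over a block give unbiased estimators of $\Gamma$ and $\Theta$. Each estimator below uses a new block, except that the two in Step 3 share one.

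**Step 1 (deflation).** Compute $\widehat\Theta$. Let $\Psi_0$ be the orthogonal projection of $\mathbb R^J$ that removes its $L$ leading right singular vectors. For $i=1,\dots,4$, compute a new $\widehat\Gamma$ and compress $\widehat\Theta^T\widehat\Gamma\widehat\Theta$ to the range of $\Psi_{i-1}$. Obtain $\Psi_i$ by also removing the $L$ leading eigenvectors of this matrix. Whenever fewer than $L$ directions remain, remove them all. Set $B_*=\widehat\Theta\Psi_4$.

**Step 2 (Krylov space).** Let $\mathcal F$ consist of an orthonormal basis of $\ker\Psi_4$ and the unit vectors $f$ that represent $1,X_1,\dots,X_q$ as $f^T\phi$. Compute $\widehat\Theta',\widehat\Gamma_1,\dots,\widehat\Gamma_R$. Let $\mathcal K$ be the span of $B_*$ and the matrices
$$\widehat\Gamma_{i_r}\cdots\widehat\Gamma_{i_1}\widehat\Theta'ff^T,\qquad f\in\mathcal F,\quad r\ge0,\quad 1\le i_1<\dots<i_r\le R.$$
This is a sample-split relative of the partial least squares space (Helland 1988). Its dimension is bounded by a constant.

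**Step 3 (selection).** Compute $\widehat\Theta''$ and $\widehat\Gamma''$. Among $B\in\mathcal K$ with unit Frobenius norm, let $\widehat B$ maximize
$$\langle B,\widehat\Theta''\rangle^2-\Lambda^2\,\mathrm{tr}(B^T\widehat\Gamma''B).\tag{5}$$
Here $\langle\cdot,\cdot\rangle$ is the trace inner product and $\Lambda$ is a large constant depending on $(s,q,L)$. Take $\widehat B=0$ if $\mathcal K=\{0\}$. Set $v(V)=\widehat B\phi(V)$ and $\xi=\langle\widehat B,\widehat\Theta''\rangle/\Lambda$.

These steps use only matrix products and eigendecompositions. They do not use $K$.

## 3 Hypothesis test

### 3.1 Joint test statistic

For each pair in the last block, with $v=v(V)$, let
$$\psi=\frac{\{v^Tx-\xi(1+|v|^2)Y\}^2-\sum_jv_j^2\,\mathrm{het}_j}{1+|v|^2}.$$
This compares the residual variation of the score, after prediction from the trait, with its binomial variance. We reject $H_0$ at level $\alpha\in(0,1)$ if
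$$\sum_{i=1}^N\psi_i<-\{48N\log(1/\alpha)\}^{1/2}.\tag{6}$$

**Theorem 1.** *For all $n$ and $M$, and every law satisfying $H_0$ in (2), the test (6) rejects with probability at most $\alpha$.*

### 3.2 Power and optimality

In the next two theorems, $n\to\infty$, $M=M_n$, and $A_n\to\infty$ arbitrarily slowly. The quantities $K,s,q,L,\alpha$ are fixed.

**Theorem 2.** *Suppose that $K=0$ or $M\ge n^{1/L}$. The power of the test (6) tends to one uniformly over the laws in $\mathcal A_K$ for which*
$$\|\tau^\perp_{\rm lin}\|\ge A_n\rho_P\qquad\text{or}\qquad\|\tau^\perp\|\ge A_n\rho_{NP}.$$

**Theorem 3.** *Suppose that $K=0$ or $M\ge n^{1/L}$. Every sequence of level-$\alpha$ tests of (2) has worst-case power at most $\alpha+o(1)$ over each of the following subsets of $\mathcal A_K$:*
$$\text{(i)}\ \ \beta_1=0,\ \|\tau^\perp_{\rm lin}\|\ge\rho_P/A_n;\qquad\quad\text{(ii)}\ \ \alpha_1=0,\ \|\tau^\perp\|\ge\rho_{NP}/A_n.$$

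Together, the theorems show that one test attains both minimax rates, for every $K\le L$. The lower bound does not rely on exotic populations. Its alternatives are linear models with normal errors, and its nulls have at most $K+1$ normal ancestry factors.

**Corollary 1.** *Under the same conditions:*

1. *The minimax rates tend to zero if and only if $M=o(n^{1+1/(2K+2)})$.*
2. *If $K\ge1$, then $\rho_{NP}=\rho_P$ for every $s\ge1/2$.*

For the second claim, $\rho_0^2\le(M^2/n^3)^{1/6}=\sqrt{M/n}\,M^{-1/6}$ when $M^2\le n^3$, and $\rho_P=1$ otherwise. The first claim then follows from (4).

## 4 Examples

**Example 1 (no stratification under the alternative).** For $K=0$ and $M\le n^{3/2}$, we have $\rho_P^2\asymp n^{-1/2}+M^{1/2}n^{-3/4}$. With $h=\|\tau^\perp_{\rm lin}\|$, the condition $h\gg\rho_P$ reads
$$h^4/(h^2+M/n)\gg n^{-1/2}.$$
The left side has the form of the usual expression for the accuracy of a polygenic predictor (Daetwyler, Villanueva and Woolliams 2008). The two rates differ only when $n^{1/2-1/(4s)}\ll M\ll n^{3/2}$. For a single variant, $\rho_P\asymp\rho_{NP}\asymp n^{-1/4}$.

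**Example 2 (as many variants as individuals).** For $M=n$, we have $\rho_P^2\asymp n^{-1/(4K+4)}$. An axis whose eigenvalue is a small constant is invisible to principal components here, yet it can create a spurious squared effect of constant order. The test is immune to such axes and detects real effects that are polynomially smaller.

**Example 3 (an effect along an ancestry axis).** A law $(\pi_0,\pi_1,\pi_2)$ on $\{0,1,2\}$ is a binomial mixture exactly when $\pi_1^2\le4\pi_0\pi_2$. Let $M=K=1$, with strict inequality and $\pi_1>0$. Let $Y=tG+\varepsilon$ with independent $\varepsilon\sim N(0,1)$, and let $V$ be independent of everything. Conditioning on $Y$ multiplies $\pi_1^2/(\pi_0\pi_2)$ by $e^{t^2}$. For small $t$ the observed law therefore satisfies $H_0$, and no sample size reveals the effect.

## 5 Discussion

Under model (1), effects well below the resolution of principal components can be distinguished from arbitrary stratification. Each hidden axis makes this harder by a polynomial factor. Once there is one axis, its cost is at least that of fitting a nonlinear interaction.

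The results have several limits. Model (1) excludes linkage within strata and genotyping errors that create excess heterozygotes. The test addresses the joint null and does not attribute a rejection to a particular variant or component. The constants are not optimized, the many sample splits are costly, and no finite-sample power study is reported. Sharp constants, linked variants and growing $K$ remain open.

## Appendix: Proofs

**Notation:** We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $H$ for Hellinger distance. The symbol $\lesssim$ hides constants depending only on $(s,q,L)$. For symmetric matrices it refers to the semidefinite order. Put $a=\sqrt{M/n}$ and $S=I+\Gamma$. For an $M\times J$ matrix $B$, put
$$b(B)=\langle B,\Theta\rangle,\qquad \gamma(B)=\mathrm{tr}(B^T\Gamma B).$$

**Assumptions** (imposed on alternatives only):

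(A.1) $\mathrm{rank}\,\Gamma\le K$, and $E[\{u^T(p-Ep)\}^4\mid V]\le L\{u^T\mathrm{Cov}(p)u\}^2$ for all $u$.

(A.2) $E(Y^4\mid V)\le L$.

(A.3) With $r=\lceil s\rceil-1$, $|\beta_1^{(r)}(u)-\beta_1^{(r)}(u')|\le L|u-u'|^{s-r}$ for all $u,u'\in[0,1]$.

(A.4) $|X|\le L$, the density of $U$ lies in $[1/L,L]$, and $E\,\mathrm{Cov}(X\mid U)\succeq I/L$.

### Proof of Theorem 1

Condition on the earlier blocks and on $(Y,V,W)$ for every individual in the last block. Under $H_0$ the genotypes still follow (1). Put $u=v/(1+|v|^2)^{1/2}$. Then $\psi=(Z+\mu)^2-D$, where $\mu$ is a constant, $Z=u^T(x-Ex)$, and $D=\sum_ju_j^2\mathrm{het}_j\in[0,2]$.

The variable $Z$ is a sum of independent centered Bernoulli variables, four with weight $\pm u_j$ for each $j$. Hence $EZ^2=ED\le1$, $EZ^4\le4$ and $Ee^{tZ}\le e^{t^2/2}$. It follows that $Z^2-D$ is at least $-2$, has mean zero, and has second moment at most $6$.

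For $0\le t\le1/4$, the Cauchy–Schwarz inequality and the bound $e^y\le1+y+y^2$ for $y\le1$ give
$$Ee^{-t\psi}\le e^{-t\mu^2}\{Ee^{-4t\mu Z}\}^{1/2}\{Ee^{-2t(Z^2-D)}\}^{1/2}\le e^{-t\mu^2+4t^2\mu^2+12t^2}\le e^{12t^2}.$$
The $\psi_i$ are conditionally independent. Taking $t=y/(24N)$ gives $P(\sum\psi_i\le-y)\le e^{-y^2/(48N)}$ for $0<y\le6N$. For larger $y$ the probability is zero, since $\psi\ge-2$. ∎

### Lemmas for Theorem 2

By (A.2), $|\tau(V)|\lesssim1$. If $M>n^{3/2}$, then $\rho_P=1$ and the set of alternatives is empty for large $n$. We therefore assume $M\le n^{3/2}$. From (4) and $s\ge1/2$,
$$\rho_P^2\ge n^{-1/2},\qquad J\lesssim\sqrt n,\qquad MJ/n^{3/2}\lesssim\rho_0^4.\tag{7}$$
By (A.4), $I\lesssim E\phi\phi^T\lesssim I$ and $|\phi|^2\lesssim J$.

Write $x=2(p-p')+z$, where $p'$ belongs to the second member of the pair. Given $(W,V)$ for both members, $z$ has independent, centered, bounded coordinates. So (A.1) gives $E\{(u^Tx)^4\mid V\}\lesssim(u^TSu)^2$. With (A.2) and Cauchy–Schwarz, this yields, for fixed $u$ and $B$,
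$$\mathrm{Cov}(\widehat\Gamma u)\lesssim\frac{u^TSu}{n}\,S,\qquad b(B)^2+n\,\mathrm{Var}\langle B,\widehat\Theta\rangle\lesssim|B|^2+\gamma(B).\tag{8}$$
Since $\Pi_0(p-p')=0$, we also have $\Pi_0\Theta=E(\tau^\perp\phi^T)$.

For $t\ge a$, let $S_t$ be obtained from $\Gamma$ by replacing each eigenvalue $\lambda$ with $(1+\lambda)\{t/\max(\lambda,t)\}^2$. Since $\mathrm{rank}\,\Gamma\le K$,
$$\mathrm{tr}(SS_t)\lesssim M+t^2\lesssim nt^2,\qquad\mathrm{tr}(\Gamma S_t)\lesssim t+t^2.\tag{9}$$
If a random matrix $T$ is independent of a random vector $u$, then
$$\mathrm{Cov}(Tu)=(ET)\mathrm{Cov}(u)(ET)^T+E\,\mathrm{Cov}(Tu\mid u).\tag{10}$$

The first lemma removes strong axes without inflating the noise.

**Lemma 1.** *Let $t\ge a$. There is a product $T$ of a bounded number of independent factors $I-\widehat\Gamma_i/t_i$, with deterministic $t_i\ge t$, that has two properties. First, $ET=Q(\Gamma)$ for a polynomial $Q$ that takes values in $[0,1]$ on the spectrum of $\Gamma$ and vanishes at all eigenvalues $\lambda\ge t$. Second, for every fixed $u$,*
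$$\mathrm{Cov}(Tu)\lesssim(u^TS_tu)\,S_t/(nt^2).\tag{11}$$

**Proof.** Choose decreasing nodes from $\max(t,\|\Gamma\|_{\rm op})$ down to $t$. Let them include every eigenvalue that is at least $t$, and let consecutive ratios be at most $\min(M,n)^{1/4}$. If $K=0$, there is one node. Otherwise a bounded number suffices, because $\|\Gamma\|_{\rm op}/t\le2M/a\le2n^2$ and $M\ge n^{1/L}$.

We prove the statement at each node in turn. At the first node $t_1$ we have $S_{t_1}=S$, and $T=I-\widehat\Gamma/t_1$ works by (8).

Suppose that the statement holds at $t'$. Call the next node $t$, and put $\varrho=t'/t$. Take independent copies $T',T''$ of the product for $t'$, and set
$$T=T'(I-\widehat\Gamma/t)T''.$$
No eigenvalue lies in $(t,t')$, so $ET$ has the required form.

Let $P$ project onto the eigenvalues above $t$. Then $S_{t'}=\varrho^2S_t$ on the range of $P$, and $S_{t'}=S_t=S$ on its kernel. Normalize $u^TS_tu=1$, and put $u_1=T''u$ and $u_2=(I-\widehat\Gamma/t)u_1$. The means of $u_1$ and $u_2$ lie in $\ker P$ and satisfy $(Eu_i)^TS(Eu_i)\le1$.

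By induction, $\mathrm{Cov}(u_1)\lesssim S_{t'}/(nt^2)$. By (9) and $\varrho^2\le n$, this gives $Eu_1^TSu_1\lesssim1$. Then (8) and (10) give
$$\mathrm{Cov}(u_2)\lesssim(I-P+\varrho^2P)S/(nt^2).$$
Since $\varrho^2\le M\le nt^2$ and $\varrho^4\le n$,
$$Eu_2^TS_{t'}u_2\lesssim1+\frac{M+t^2+\varrho^2(1+t'^2)}{nt^2}\lesssim1.$$
Finally, $ET'$ annihilates the range of $P$. So (10) gives
$$\mathrm{Cov}(T'u_2)\lesssim\frac{(I-P)S}{nt^2}+\frac{S_{t'}}{nt'^2}\lesssim\frac{S_t}{nt^2}.\qquad∎$$

Call a sequence of random matrices $B$ *good* if
$$b(B)^2\big/\{\gamma(B)+|B|^2/\sqrt n\}\to\infty\quad\text{in probability}.$$

**Lemma 2.** *Let $f$ be a unit vector, fixed before Step 2, with $|\Pi_0\Theta f|/\rho_P\to\infty$. For a large enough constant $R$, the span of the Step 2 matrices formed from $f$ contains a good element.*

**Proof.** Put $\theta=\Theta f$, $\hat\theta=\widehat\Theta'f$ and $A=|\Pi_0\theta|/\rho_P$. Let $g(y)$ be the squared norm of the projection of $\theta$ onto the eigenvalues of $\Gamma$ that are at most $y$. By (8), $\mathrm{Cov}(\hat\theta)\lesssim S/n$ and $g(y)\lesssim1+y$. Define $\kappa=\sup\{y:g(y)\ge Ay\}$. For large $n$,
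$$A\rho_P^2\le\kappa\le\tfrac12,\qquad g(\kappa)\ge A\kappa,\qquad g(y)<Ay\ \text{ for }y>\kappa.\tag{12}$$

*The candidate.* Put $t=\max(a,2\kappa)$, and let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues in $(2\kappa,t)$. With independent copies $T_i$ of the product in Lemma 1, and a new $\widehat\Gamma$ at each step, set
$$u_0=T_0\hat\theta,\qquad u_i=T_i(I-\widehat\Gamma/\lambda_i)u_{i-1},\qquad u=u_r.$$
Let $R$ bound the total number of factors. Expanding the product shows that $uf^T$ lies in the required span.

We have $Eu=Q(\Gamma)\theta$ for a polynomial $Q$ with values in $[0,1]$ on the spectrum. It vanishes at the eigenvalues above $2\kappa$. It is at least $2^{-R}$ on $[0,\kappa]$, since all its roots are at least $2\kappa$.

*The covariance.* Put $\mathcal V_0=\theta^TS_t\theta+t^2$ and $\mathcal V_i=(t/\lambda_i)^2\mathcal V_{i-1}$. We claim that
$$\mathrm{Cov}(u_i)\lesssim\mathcal V_iS_t/(nt^2),\qquad Eu_i^TSu_i\lesssim\mathcal V_i.\tag{13}$$
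The second bound follows from the first by (9), because $(Eu_i)^TS(Eu_i)\le\theta^TS_t\theta$. For $i=0$, the first follows from (9)–(11).

For the induction step, let $w=(I-\widehat\Gamma/\lambda_i)u_{i-1}$. We have $(I-\Gamma/\lambda_i)^2S_t\preceq(t/\lambda_i)^2S$. So (8) and (10) give $\mathrm{Cov}(w)\lesssim\mathcal V_iS/(nt^2)$, and (9) gives $Ew^TS_tw\lesssim\mathcal V_i$. Applying (10) and (11) to $T_iw$ proves (13).

*The size of $\mathcal V_r$.* By (12), the eigenvalues up to $2\kappa$ contribute at most $4A\kappa$ to $\theta^TS_t\theta$. Each larger eigenvalue $\lambda$ contributes at most $A\{\min(\lambda,t)+t^2\}$. Therefore
$$\mathcal V_0\lesssim A(\lambda_*+t^2),\qquad\lambda_*=\max\{2\kappa,\min(\|\Gamma\|_{\rm op},t)\}\le t.$$
The ratio $\mathcal V_r/\mathcal V_0$ is the product of $\{t/\min(\lambda,t)\}^2$ over the at most $K$ eigenvalues above $2\kappa$. If there are any, the largest has $\min(\lambda,t)=\lambda_*$. Since $(y+t^2)/y^2$ decreases in $y$,
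$$\mathcal V_r\lesssim A(\kappa+t^2)(t/\kappa)^{2K}\lesssim A\kappa^2F(\kappa),\qquad F(y)=\frac{y+a^2}{y^2}\max(1,a/y)^{2K}.$$
By (12), $\rho_P<1$. At $y=\rho_P^2$, definition (4) then bounds each of
$$1/y,\qquad(a/y)^2,\qquad a^{2K}/y^{2K+1},\qquad(a/y)^{2K+2}$$
by $\sqrt n$. Since $yF(y)$ is nonincreasing and $\kappa\ge A\rho_P^2$, we get $F(\kappa)\lesssim\sqrt n/A$. Hence $\mathcal V_r\lesssim\kappa^2\sqrt n$.

*Conclusion.* Since $t\ge n^{-1/2}$, we have $(t+t^2)/(nt^2)\lesssim n^{-1/2}$. Thus (9), (12) and (13) give
$$Eu^T\theta\ge2^{-R}A\kappa,\qquad\mathrm{Var}(u^T\theta)\lesssim A\kappa^2,\qquad E(u^T\Gamma u+|u|^2/\sqrt n)\lesssim A\kappa^2.$$
Because $A\to\infty$, Chebyshev's and Markov's inequalities show that $uf^T$ is good. ∎

**Lemma 3.** *Along any sequence of alternatives in Theorem 2, $\mathcal K$ contains a good element.*

**Proof.** By passing to subsequences, we may treat the two separation conditions separately. If $\|\tau^\perp_{\rm lin}\|/\rho_P\to\infty$, Lemma 2 applies to one of the vectors representing $1,X_1,\dots,X_q$.

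Now let $\|\tau^\perp\|/\rho_{NP}\to\infty$. By Taylor's theorem, $\tau^\perp$ is within $O(k^{-s})=O(\rho_0)$ of a function of the form $B\phi$. Hence $h=|\Pi_0\Theta|$ satisfies $h/\rho_{NP}\to\infty$. By (7),
$$J/n=o(h^2),\qquad(h^2+MJ/n)/\sqrt n=o(h^4).\tag{14}$$

Put $B_i=\widehat\Theta\Psi_i$. The matrix $(I-\Pi_0)\widehat\Theta$ has rank at most $L$. The Eckart–Young theorem and (8) therefore give
$$|B_i|^2\le|B_0|^2\le|\Pi_0\widehat\Theta|^2=O_p(h^2+MJ/n).$$
For the estimator $\widehat\Gamma$ used in round $i$, let $\epsilon_i=|B_{i-1}^T(\widehat\Gamma-\Gamma)B_{i-1}|$. By (8), $\epsilon_i=O_p[\{|B_0|^2+\gamma(B_{i-1})\}/\sqrt n]$.

The matrix $B_{i-1}^T\Gamma B_{i-1}$ has rank at most $K\le L$. By Weyl's inequality, every eigenvalue retained in round $i$ is at most $\epsilon_i$. Hence $\gamma(B_i)\le2K\epsilon_i$. Starting from $\gamma(B_0)\le2n^{3/2}|B_0|^2$, four rounds give $\gamma(B_*)=O_p(|B_0|^2/\sqrt n)$. By (14),
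$$\gamma(B_*)+|B_*|^2/\sqrt n=o_p(h^4).\tag{15}$$

Let $Z=\widehat\Theta-\Theta$. Let $\Pi_1$ and $\Pi_2$ project onto the eigenvalues of $\Gamma$ in $(0,1]$ and $(1,\infty)$. We bound the three parts of $b(B_*)$.

* By (8) and (15), $b(\Pi_2B_*)^2\lesssim\gamma(B_*)=o_p(h^4)$.
* Completing the square gives $b(\Pi_1B_*)\ge-|\Pi_1Z|^2/4$, and $E|\Pi_1Z|^2\lesssim J/n$.
* Since $I-\Psi_4$ has rank at most $5L$,
$$\big|b(\Pi_0B_*)-|\Pi_0\Theta\Psi_4|^2\big|\le|\langle\Pi_0\Theta,Z\rangle|+\sqrt{5L}\,|\Theta^T\Pi_0Z|=O_p(h\sqrt{J/n}).$$

Thus $b(B_*)\ge|\Pi_0\Theta\Psi_4|^2-o_p(h^2)$. On the event $|\Pi_0\Theta\Psi_4|^2\ge h^2/2$, take $B_*$ and use (15). Otherwise some basis vector $f$ of $\ker\Psi_4$ has $|\Pi_0\Theta f|^2\ge h^2/(10L)$. In that case apply Lemma 2 conditionally on Step 1. ∎

### Proof of Theorem 2

Take any sequence of alternatives. Apply (8) to a basis of $\mathcal K$ that is orthonormal for the norm $\{|B|^2+\gamma(B)\}^{1/2}$. Since $\dim\mathcal K$ is bounded, uniformly over unit $B\in\mathcal K$,
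$$|\langle B,\widehat\Theta''\rangle-b(B)|=O_p(n^{-1/2})\{1+\gamma(B)\}^{1/2},$$
$$|\mathrm{tr}(B^T\widehat\Gamma''B)-\gamma(B)|=O_p(n^{-1/2})\{1+\gamma(B)\}.$$
With probability tending to one, the objective (5) therefore lies between
$$\tfrac12b(B)^2-2\Lambda^2\gamma(B)-O_p(n^{-1/2})\quad\text{and}\quad2b(B)^2-\tfrac12\Lambda^2\gamma(B)+O_p(n^{-1/2}).$$
By Lemma 3, $\sqrt n$ times its maximum diverges in probability. Write $b=b(\widehat B)$ and $\gamma=\gamma(\widehat B)$. It follows that $\sqrt n\,b^2\to\infty$ and $\Lambda\xi/b\to1$ in probability. Also $\gamma\le4b^2/\Lambda^2$ with probability tending to one.

Condition on all blocks but the last. For a constant $C$ not depending on $\Lambda$,
$$E\psi=E\frac{4\{v^T(p-p')\}^2}{1+|v|^2}-2\xi b+\xi^2E\{(1+|v|^2)Y^2\}\le C(\gamma+\xi^2)-2\xi b.$$
For $\Lambda\ge12C$, this is at most $-b^2/\Lambda$ with probability tending to one. Since $|\phi|^2\lesssim J$,
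$$E\psi^2\lesssim1+E(v^T\Gamma v)^2+\xi^4E(1+|v|^2)^2\lesssim1+J(\gamma^2+\xi^4)\lesssim1+Jb^4.$$
So $N^{-1}\sum\psi_i$ has conditional standard deviation $o_p(b^2)$. Its critical value is of order $n^{-1/2}=o_p(b^2)$. Chebyshev's inequality completes the proof. ∎

### Lemmas for Theorem 3

We first compare Gaussian experiments and then convert them to genotypes. The comparison uses the bidiagonal reduction of Gaussian matrices (Dumitriu and Edelman 2002; Bloemendal and Virág 2013), together with a standard chi-square calculation (see Cai, Ma and Wu 2015).

Let $\Delta$ be a symmetric operator on an $m$-dimensional Euclidean space, with $I+\Delta\succ0$. Let $g\sim N(w,I+\Delta)$ and $x_1,\dots,x_n\sim N(0,I+\Delta)$ be independent. Let $O$ be an independent, uniformly distributed isometry onto $\mathbb R^m$. We use two laws:

* $\mathsf F_n(\Delta,w)$ is the law of $(Og,Ox_1,\dots,Ox_n)$.
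* For a unit vector $r$, $\mathsf E_n(\Delta,r)$ is the law of $(Ox_1,\dots,Ox_n)$ when $O$ is constrained to send $r$ to the first coordinate vector.

**Lemma 4.** *Let $\Delta$ and $\tilde\Delta$ have rank at most $k_0$ and operator norm at most $\delta$. Suppose that $w^T\Delta^jw=\tilde w^T\tilde\Delta^j\tilde w$ for $0\le j\le2\ell$. Put $\eta^2=n\delta^2/m$ and $\omega=|w|^2/(|w|^2+m)$. Then, with a constant depending only on $(k_0,\ell)$,*
$$H^2\{\mathsf F_n(\Delta,w),\mathsf F_n(\tilde\Delta,\tilde w)\}\lesssim\delta^2+\eta^2+n\delta^2\omega^2\eta^{4\ell}.$$

**Proof.** We may assume that $\delta$ and $\eta$ are below a small constant. For normal laws with the same mean and covariances near $I$, $H$ is at most a constant times the Frobenius distance between the covariances. If $n=0$ or $m\le k_0+2$, aligning $w$ with $\tilde w$ gives the sufficient bound $H^2\lesssim(n+1)\delta^2$. Assume otherwise.

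*Removing the noise in the first vector.* The law $\mathsf F_n$ is generated from $|g|$ and a draw from $\mathsf E_n(\Delta,g/|g|)$ by an independent uniform rotation. At a cost $O(\delta^2)$ in $H^2$, take $g=w+z$ with $z\sim N(0,I)$. Then $|g|$ has the same law in both experiments.

Let $\nu$ be the direction of the component of $z$ orthogonal to $w$ and to the range of $\Delta$. Put
$$r=(w+\sqrt m\,\nu)/(|w|^2+m)^{1/2}.$$
By symmetry, $\mathsf E_n(\Delta,r)$ does not depend on $\nu$. Since $E|z-\sqrt m\,\nu|^2\lesssim1$, we have $E\big|g/|g|-r\big|^2\lesssim1/m$.

The planar rotation taking $r$ to $g/|g|$ changes $\Delta$ by $O(\delta\,|g/|g|-r|)$ in Frobenius norm. By convexity of $H^2$, replacing $g/|g|$ with $r$ costs $O(n\delta^2/m)=O(\eta^2)$.

It remains to compare $\mathsf E_n(\Delta,r)$ and $\mathsf E_n(\tilde\Delta,\tilde r)$. The moments $r^T\Delta^jr$ agree for $j\le2\ell$. The projection of $r$ onto the range of $\Delta$ has squared norm at most $\omega$, and likewise for $\tilde r$. We use induction on $\ell$.

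*The case $\ell=0$.* The chi-square divergence of $\mathsf E_n(\Delta,r)$ from the standard normal law satisfies
$$1+\chi^2=E\det(I-O_1\Delta O_1^TO_2\Delta O_2^T)^{-n/2},$$
where $O_1,O_2$ are independent constrained isometries. For an orthonormal basis $(b_i)$ of the range of $\Delta$,
$$(O_1b_i)^T(O_2b_j)=(b_i^Tr)(b_j^Tr)+\zeta_{ij}.$$
Each $\zeta_{ij}$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{m-1}$, times a number of modulus at most one. So $\sqrt m\,\zeta_{ij}$ is sub-Gaussian with an absolute constant.

The negative log determinant is $O\{\delta^2(\omega^2+\sum\zeta_{ij}^2)\}$. Since $\eta$ is small, Hölder's inequality gives
$$H^2\le\log(1+\chi^2)\lesssim n\delta^2\omega^2+\eta^2.$$
The same holds for $\tilde\Delta$, and the triangle inequality finishes this case.

*The case $\ell\ge1$.* The first coordinates of the $n$ observations form a vector $y\sim N(0,\sigma^2I_n)$. Here $\sigma^2=1+r^T\Delta r$ is the same in both experiments. Put
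$$P=I-rr^T,\qquad\vartheta=P\Delta r,\qquad\Delta'=P(\Delta-\Delta rr^T\Delta/\sigma^2)P.$$
Given $y$, apply to the observations an orthogonal $n\times n$ matrix whose first row is $y^T/|y|$. By Gaussian regression, the remaining coordinates then have law $\mathsf F_{n-1}(\Delta',|y|\vartheta/\sigma^2)$ in dimension $m-1$.

The operator $\Delta'$ has rank at most $k_0$ and norm at most $2\delta$. Expanding the products shows that $\vartheta^T\Delta'^j\vartheta$ is a fixed function of the moments $r^T\Delta^ir$ with $i\le j+2$. These quantities therefore agree in the two experiments for $j\le2\ell-2$.

Since $|\vartheta|^2\le\delta^2\omega$, the new value $\omega'$ of $\omega$ satisfies $E\omega'^2\lesssim\eta^4\omega^2$. Apply the induction hypothesis given $y$, and average. ∎

To convert $x\in\mathbb R^M$ into genotypes, draw an independent $\zeta\sim N(0,I_M)$ and set
$$G_j=1\{x_j+\zeta_j>0\}+1\{x_j-\zeta_j>0\}.\tag{16}$$

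**Lemma 5.** *Let $x=e+z$ and $Y=\mu+t^Tz+\sigma\varepsilon$. Here $(z,\varepsilon)$ is standard normal, and $e,t\in\mathbb R^M$, $\mu$ and $\sigma^2\in[1/2,1]$ are fixed. Then the $G_j$ in (16) are independent $\mathrm{Bin}\{2,\Phi(e_j/\sqrt2)\}$ variables.*

*Suppose also that $\max_j|e_j|\le1$ and that $|t|$ is below a small absolute constant. Then the law of $(G,Y)$ is within Hellinger distance $O\{\sum_j(|e_j|^3+|t_j|^3)\}$ of the following model, in which the $G_j$ and $\varepsilon$ are independent:*
$$G_j\sim\mathrm{Bin}(2,p_j),\quad p_j=\frac12+\frac{e_j}{2\sqrt\pi},\quad Y=\mu+\frac2{\sqrt\pi}t^T(G-2p)+\Big\{\sigma^2+\Big(1-\frac2\pi\Big)|t|^2\Big\}^{1/2}\varepsilon.\tag{17}$$

**Proof.** The variables $z_{j\pm}=(z_j\pm\zeta_j)/\sqrt2$ are independent standard normals. The indicators in (16) are $I_{j\pm}=1\{z_{j\pm}>-e_j/\sqrt2\}$, which proves the first claim. Since $\Phi(e_j/\sqrt2)=p_j+O(|e_j|^3)$, changing their probabilities to $p_j$ costs $O(\sum|e_j|^3)$.

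Given the indicators, $t^Tz=\sum t_jz_{j\pm}/\sqrt2$ is a sum of independent truncated normals. The conditional mean of $z_{j\pm}$ is $\sqrt{8/\pi}\,(I_{j\pm}-p_j)+O(e_j^2)$. Its conditional variance is $1-2/\pi+O(|e_j|)$.

Replace the summands, one at a time, by normals with the same mean and variance. Let $\chi$ and $\chi'$ be a centered summand and its replacement. Their $l$th moments are at most $(C|t_j|)^ll^{l/2}$ in modulus. Let $d,d',d_0$ be the densities of $\chi+\sigma\varepsilon$, $\chi'+\sigma\varepsilon$ and $\sigma\varepsilon$. Since $d'\gtrsim d_0$, the Hermite expansion gives
$$H^2(d,d')\lesssim\int\frac{(d-d')^2}{d_0}=\sum_{l\ge3}\frac{(E\chi^l-E\chi'^l)^2}{\sigma^{2l}\,l!}\lesssim t_j^6.$$
Convolution does not increase $H$, so all the replacements together cost $O(\sum|t_j|^3)$.

Adjusting the resulting mean and variance to those in (17) costs $O\{\sum(|t_j|e_j^2+t_j^2|e_j|)\}$. By Young's inequality this is of the stated order. All bounds are uniform in the indicators. ∎

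### Proof of Theorem 3

Let $U$ be uniform, and let $X$ consist of independent random signs, independent of everything else. It suffices to construct a mixture of null samples and a mixture of alternative samples whose total variation distance tends to zero.

**A Gaussian pair.** Let $c_i=2^{-(2K+1)}\binom{2K+1}{i}$. A finite difference of order $2K+1$ annihilates polynomials of degree at most $2K$, so
$$\sum_{i\text{ even}}c_ii^j=\sum_{i\text{ odd}}c_ii^j,\qquad0\le j\le2K.\tag{18}$$
Both sums equal $1/2$ for $j=0$.

Draw a uniform orthonormal frame $o_0,\dots,o_K$ in $\mathbb R^M$, once for the whole sample. For each individual, let $f_0,\dots,f_K$, $z$ and $\varepsilon$ be independent standard normal. For small $\delta$, consider two models:
$$\text{null:}\quad x=z+\sum_{l=0}^K\sqrt{(2l+1)\delta}\,f_lo_l,\qquad Y=\sum_{l=0}^K\sqrt{\frac{c_{2l+1}}{2l+1}}\,f_l+\sigma_0\varepsilon;$$
$$\text{alternative:}\quad x=z+\sum_{l=1}^K\sqrt{2l\delta}\,f_lo_l,\qquad Y=\sum_{l=1}^K\sqrt{\frac{c_{2l}}{2l}}\,f_l+\sqrt{c_0\delta}\,o_0^Tz+\sigma_1\varepsilon.$$
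Choose $\sigma_0^2,\sigma_1^2\in[1/2,1]$ so that $\mathrm{Var}\,Y=1$.

Given the frame, put $\theta=\mathrm{Cov}(x,Y)$ and $\Sigma=\mathrm{Cov}(x)-I$. By (18), $\theta^T\Sigma^j\theta$ is the same in both models for $j\le2K$. The same is therefore true of $\theta^T(\Sigma-\theta\theta^T)^j\theta$.

Given the vector $y$ of the $n$ traits, the rotation used in Lemma 4 turns the $x$'s into a draw from $\mathsf F_{n-1}(\Sigma-\theta\theta^T,|y|\theta)$. Apply Lemma 4 with $\ell=K$ and average over $y$. With $\eta=\delta/a$, the two mixtures satisfy
$$H^2\lesssim\delta^2+\eta^2+n\delta^2\min(1,n\delta/M)^2\eta^{4K}=\delta^2+\eta^2+\min(M\eta^{4K+2},\,n\eta^{4K+4}).\tag{19}$$

**The rate $\rho_P$.** Take $\delta=\rho_P^2/A_n$. By (4), the bound (19) tends to zero. Apply (16) to both models, which does not increase their distance. For every frame, the image of the null model satisfies $H_0$ with $W=f$.

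When $K\ge1$, make two changes to the alternative. Replace $f$ by $f1\{|f|\le\log n\}$, and condition the frame to have all entries at most $(\log n)^{-2}$ in modulus. Since $M\ge n^{1/L}$, these changes cost $o(1)$ in total variation. They ensure that $e=x-z$ has $\max_j|e_j|\le1$. When $K=0$, we have $e=0$ and no change is needed.

Now apply Lemma 5 given $f$ and the frame, with $t=\sqrt{c_0\delta}\,o_0$. A uniformly rotated vector $w$ satisfies
$$E\Big(\sum_j|w_j|^3\Big)^2\le M\sum_jEw_j^6\lesssim|w|^6/M.$$
Hence replacing all $n$ observations by draws from (17) costs $O(n\delta^3/M)=O(\delta\eta^2)=o(1)$ in $H^2$.

For large $n$, each resulting law belongs to $\mathcal A_K$. Its ancestry axes span $o_1,\dots,o_K$, and its effect is the constant vector
$$\tau=\frac2{\sqrt\pi}Dt,\qquad D=\mathrm{diag}[E\{2p_j(1-p_j)\}],\qquad\|D-I/2\|_{\rm op}=o(1).$$
Thus $\|\tau^\perp\|\ge o_0^T\tau\gtrsim\sqrt\delta$, which eventually exceeds $\rho_P/A_n$. This proves (ii) with $\rho_P$ in place of $\rho_{NP}$.

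Multiplying $Y$ by $X_1$ in both models preserves $H_0$ and changes the effect to $\tau X_1$. This proves (i).

**The rate $\rho_0$.** Take $\delta=\rho_0^2/A_n$ and the $k$ intervals of Section 2.1. On each interval of $U$, use the Gaussian pair for $K=0$ with an independent frame. Let $n_b$ be the number of observations in interval $b$. Since $k\le n$, we have $En_b^3\lesssim(n/k)^3$. By (19) and subadditivity of $H^2$ over products,
$$H^2\lesssim E\sum_{b=1}^k\Big(\delta^2+\frac{n_b\delta^2}M+\frac{n_b^3\delta^4}{M^2}\Big)\lesssim k\delta^2+\frac{\delta^2}{a^2}+\frac{n^3\delta^4}{M^2k^2}\to0.$$
The limit holds because $k\le2\rho_0^{-2}$, $\rho_0^2\le a$, and $\rho_0^8/k^2\le M^2/n^3$.

Fix a smooth nonzero bump with values in $[0,1]$ and compact support in $(0,1)$. Let $\varphi(U)$ be its rescaled copy on each interval. In both models, replace $x$ by
$$\varphi(U)x+\{1-\varphi(U)^2\}^{1/2}z',$$
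where $z'$ is a new standard normal vector, and then apply (16). These operations do not increase the distance, and the image of the null still satisfies $H_0$.

Given $U$ and the frames, the alternative has the form in Lemma 5, with $e=0$ and $t(U)=\varphi(U)\sqrt{\delta/2}\,o_0^{(b)}$ on interval $b$. As before, passing to (17) costs $O(n\delta^3/M)=o(1)$.

The resulting law has $\Gamma=0$, $\alpha_1=0$ and $\beta_1(U)=t(U)/\sqrt\pi$. The Hölder constant of $\beta_1$ is $O(\sqrt\delta\,k^s)=o(1)$, and $\|\beta_1\|\asymp\sqrt\delta$. For large $n$ the law therefore lies in $\mathcal A_0\subset\mathcal A_K$ and has $\|\tau^\perp\|\ge\rho_0/A_n$. Using at each $n$ the construction for the larger of $\rho_P$ and $\rho_0$ proves (ii). ∎

## References

Astle, W. and Balding, D. J. (2009). Population structure and cryptic relatedness in genetic association studies. *Statistical Science*, **24**, 451–471.

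Bates, S., Sesia, M., Sabatti, C. and Candès, E. (2020). Causal inference in genetic trio studies. *Proceedings of the National Academy of Sciences*, **117**, 24117–24126.

Bloemendal, A. and Virág, B. (2013). Limits of spiked random matrices I. *Probability Theory and Related Fields*, **156**, 795–825.

Bulmer, M. G. (1971). The effect of selection on genetic variability. *The American Naturalist*, **105**, 201–211.

Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, **161**, 781–815.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research*, **21**(232), 1–41.

Daetwyler, H. D., Villanueva, B. and Woolliams, J. A. (2008). Accuracy of predicting the genetic risk of disease using a genome-wide approach. *PLoS ONE*, **3**, e3395.

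Devlin, B. and Roeder, K. (1999). Genomic control for association studies. *Biometrics*, **55**, 997–1004.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *Journal of Mathematical Physics*, **43**, 5830–5847.

Helland, I. S. (1988). On the structure of partial least squares regression. *Communications in Statistics: Simulation and Computation*, **17**, 581–607.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, **4**, 1476–1526.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Liu, X., Zhong, P.-S. and Cui, Y. (2017). Joint test of parametric and nonparametric effects in partial linear models for gene-environment interaction. *Statistica Sinica*, preprint SS-2017-0039, doi:10.5705/ss.202017.0039.

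Nielsen, D. M., Ehm, M. G. and Weir, B. S. (1998). Detecting marker-disease association by testing for Hardy-Weinberg disequilibrium at a marker locus. *American Journal of Human Genetics*, **63**, 1531–1540.

Patterson, N., Price, A. L. and Reich, D. (2006). Population structure and eigenanalysis. *PLoS Genetics*, **2**, e190.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, **48**, 1514–1538.

Song, M., Hao, W. and Storey, J. D. (2015). Testing for genetic associations in arbitrarily structured populations. *Nature Genetics*, **47**, 550–554.

Wahlund, S. (1928). Zusammensetzung von Populationen und Korrelationserscheinungen vom Standpunkt der Vererbungslehre aus betrachtet. *Hereditas*, **11**, 65–106.

Zaidi, A. A. and Mathieson, I. (2020). Demographic history mediates the effect of stratification on polygenic scores. *eLife*, **9**, e61548.
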